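# A short proof of the optimality of temporal difference-based adaptive policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iki, Horiguchi, Yasuda and Kurano showed that a temporal difference-based policy is adaptively optimal for finite Markov decision processes with the average reward under the minorization condition. We give a short, self-contained proof under the same hypotheses. The error of the value estimate is measured against its own running maximum, and one comparison inequality shows that the ratio tends to zero. This gives boundedness and convergence together. The same lemma gives the consistency of the estimated transition matrices and the almost sure convergence of the realized average reward. The results are applied to "Toymaker's problem".

**Keywords:** adaptive Markov decision processes, temporal difference method, average reward, asynchronous stochastic approximation, running maximum.

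## 1 Introduction and notation

When the transition law of a Markov decision process (MDP) is unknown, it has to be learned while rewards are being collected. Policies which do so without loss of average reward are studied in [5, 10, 12]. Iki, Horiguchi, Yasuda and Kurano [7] built such a policy from the temporal difference (TD) method. They proved that its value estimate converges and that it is adaptively optimal. Their proof takes boundedness and convergence from Propositions 4.7 and 4.5 of [1], and the consistency of the transition estimates from [2, 10].

The difficulty lies in those two propositions: the coordinates move with unrelated step sizes, and the noise grows with the iterates. The standard proof [1, 15] has two stages. A rescaling argument shows that the iterates are bounded, and an induction then traps them in shrinking boxes by means of restarted averages of the noise (for related arguments, see [8, 14]). Later elementary approaches assume more. The proof for Q-learning in [13] uses a deterministic bound on the iterates, which is not available here (see the Remark in Section 3). The drift arguments in [3, 16] use one step-size sequence common to all coordinates.

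In this paper, both stages are replaced by the single inequality (7). It shows that the upper limit $L\le 1$ of the error divided by its running maximum satisfies $L\le\beta L$ with $\beta<1$. No prior boundedness theorem, induction over boxes or restarted noise process is needed. We obtain Theorems 1 and 2 of [7] in full. Beyond basic probability, we use only Banach's fixed point theorem and Doob's theorem that an $L^1$-bounded supermartingale has a finite limit almost surely (a.s.).

Several ingredients are borrowed. Dividing the noise by a nondecreasing envelope of the iterates comes from Tsitsiklis [15], and the running maximum is used as a normalization in [9]. Adding the tail of a noise series to the iterate is the perturbed state device (cf. [11]). Exploration is handled by the conditional Borel–Cantelli lemma, as in [14]. The contraction operator, the telescoping sum and the estimate of the loss of the greedy policy follow [7]. What appears to be new is the comparison (7) and its use to merge the two stages.

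We now fix the model. The state space $S$ has $N$ elements, the action space $A$ has $K$ elements, and $r$ is a real reward function on $S\times A$. For $\delta>0$, the unknown transition law belongs to

$$\mathbb Q_\delta=\Big\{q=(q_{ij}(a))\ \Big|\ q_{ij}(a)\ge\delta,\ \sum_{j\in S}q_{ij}(a)=1\ \text{ for } i,j\in S,\ a\in A\Big\}.$$

Write $X_t$ and $\Delta_t$ for the state and the action at time $t\ge0$, and put

$$\mathcal F_t=\sigma(X_0,\Delta_0,\dots,X_t),\qquad \mathcal G_t=\sigma(X_0,\Delta_0,\dots,X_t,\Delta_t).$$

A policy $\pi$ specifies the probabilities $\pi_t(a)=P(\Delta_t=a\mid\mathcal F_t)$, while $P(X_{t+1}=j\mid\mathcal G_t)=q_{X_tj}(\Delta_t)$. Its average reward is

$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1{T+1}E_\pi\Big(\sum_{t=0}^Tr(X_t,\Delta_t)\ \Big|\ X_0=i,\ q\Big).\tag{1}$$

A policy is *adaptively optimal for* $\mathbb Q_\delta$ if it maximizes (1) over all policies for every $i\in S$ and every $q\in\mathbb Q_\delta$. The maximum norm is denoted by $\|\cdot\|$, and the indicator of an event $B$ by $I_B$.

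Section 2 contains three lemmas, the last of which is the key one. The two theorems are proved in Section 3, and Section 4 treats an example.

## 2 Preliminary lemmas

Fix $\delta>0$, $q\in\mathbb Q_\delta$ and the initial state. For $v\in\mathbb R^S$, let

$$U_av(i)=r(i,a)+\sum_{j\in S}(q_{ij}(a)-\delta)v(j),\qquad Uv(i)=\max_{a\in A}U_av(i).\tag{2}$$

The weights $q_{ij}(a)-\delta$ are nonnegative with sum $\beta=1-N\delta\in[0,1)$. So $U$ is a contraction with modulus $\beta$. Let $h=h(q)$ be its fixed point, put $g=\delta\sum_jh(j)$, and define

$$D_t(v)=r(X_t,\Delta_t)+v(X_{t+1})-\delta\sum_{\ell\in S}v(\ell)-h(X_t).$$

For any policy $\pi$ and any $\mathcal F_t$-measurable $v$, we have

$$E[D_t(v)\mid\mathcal F_t]=\sum_{a\in A}\pi_t(a)\,U_av(X_t)-Uh(X_t),\tag{3}$$

$$|D_t(h)|\le\|r\|+3\|h\|,\qquad |D_t(v)-D_t(h)|\le2\|v-h\|.\tag{4}$$

**Lemma 1.** *Every policy satisfies $\psi(i,q|\pi)\le g$, with equality if $E[D_t(h)\mid\mathcal F_t]\to0$ a.s.*

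*Proof.* By (3), $E[D_t(h)]\le0$. Under the extra hypothesis, $E[D_t(h)]\to0$ by bounded convergence. Now take expectations in

$$\sum_{t=0}^TD_t(h)=\sum_{t=0}^T\big(r(X_t,\Delta_t)-g\big)+h(X_{T+1})-h(X_0)\tag{5}$$

and divide by $T+1$. □

In the next two lemmas, $\{\mathcal H_t\}$ is a filtration of finite $\sigma$-fields, such as $\{\mathcal F_t\}$ or $\{\mathcal G_t\}$, so integrability is automatic. The first is classical (cf. [4, Chapter 2]).

**Lemma 2.** *Let $\xi_t$ be $\mathcal H_{t+1}$-measurable, and put $p_t=E[\xi_t\mid\mathcal H_t]$.*

*(i) If $p_t=0$ for all $t$ and $\sum_tE[\xi_t^2\mid\mathcal H_t]<\infty$ a.s., then $\sum_t\xi_t$ converges a.s.*

*(ii) If $0\le\xi_t\le1$ for all $t$ and $\sum_tp_t=\infty$ a.s., then $\sum_t\xi_t=\infty$ a.s.*

*Proof.* (i) Let $V_t=\sum_{s\le t}E[\xi_s^2\mid\mathcal H_s]$. For each integer $n\ge1$, the partial sums of $\sum_t\xi_tI_{\{V_t\le n\}}$ form a martingale with second moments at most $n$, so they converge a.s. Almost every path has $\sup_tV_t\le n$ for some $n$.

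(ii) Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $E[e^{-\xi_t}\mid\mathcal H_t]\le e^{-p_t/2}$. So $\exp\sum_{s<t}(p_s/2-\xi_s)$ is a positive supermartingale. Its limit is finite a.s., which forces $\sum_t\xi_t=\infty$. □

**Lemma 3.** *Let $J$ be a finite set. Let $x_t,\alpha_t\in\mathbb R^J$ be $\mathcal H_t$-measurable and $Y_t\in\mathbb R$ be $\mathcal H_{t+1}$-measurable, with*

$$x_{t+1}(i)=(1-\alpha_t(i))\,x_t(i)+\alpha_t(i)\,Y_t\qquad(i\in J,\ t\ge0).\tag{6}$$

*Suppose that, for constants $C$ and $\beta\in[0,1)$, the following hold a.s.:*

*(i) $\alpha_t(i)\ge0$, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ for each $i\in J$;*

*(ii) $|Y_t|\le C(1+\|x_t\|)$ for all $t$;*

*(iii) $|E[Y_t\mid\mathcal H_t]|\le\beta\|x_t\|+o(1+\|x_t\|)$ as $t\to\infty$.*

*Then $x_t\to0$ a.s.*

*Proof.* Put $M_t=1+\max_{s\le t}\|x_s\|$ and $b_t=E[Y_t\mid\mathcal H_t]$. Since $|Y_t-b_t|\le2CM_t$, Lemma 2(i) shows that the tails

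$$R_t(i)=\sum_{s\ge t}\alpha_s(i)\,\frac{Y_s-b_s}{M_s}$$

exist and tend to $0$ a.s. Fix a path on which this and the hypotheses hold. Let

$$L=\limsup_{t\to\infty}\|x_t\|/M_t\le1,$$

and take any $c>\beta L$. Fix a coordinate $i$ and drop it from the notation. By (i) and (iii), for all large $t$,

$$\alpha_t\le1,\qquad R_{t+1}\le c,\qquad b_t/M_t+R_t\le c.$$

Put $z_t=x_t+M_t(R_t-c)$. Since $M_{t+1}\ge M_t$ and $M_t(R_t-R_{t+1})=\alpha_t(Y_t-b_t)$, for such $t$ we have

$$\begin{aligned}z_{t+1}&\le x_{t+1}+M_t(R_{t+1}-c)\\&=(1-\alpha_t)z_t+\alpha_t\big(b_t+M_t(R_t-c)\big)\ \le\ (1-\alpha_t)z_t.\end{aligned}\tag{7}$$

As $\sum_t\alpha_t=\infty$, this gives $\limsup z_t\le0$. Since $M_t\ge1$ and $R_t\to0$, it follows that $\limsup x_t/M_t\le c$.

The same holds for every coordinate, and with $(-x_t,-Y_t)$ in place of $(x_t,Y_t)$. Hence $L\le c$. Letting $c\downarrow\beta L$, we get $L\le\beta L$, so $L=0$.

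If $M_t$ were unbounded, then $\|x_t\|=M_t-1$ infinitely often and $L$ would be $1$. So $M_t$ is bounded, and $L=0$ means that $x_t\to0$. □

## 3 TD-based adaptive policies

We first recall the policy of [7]. Let $N_t(i|a)$ be the number of times $s\le t$ with $(X_s,\Delta_s)=(i,a)$, and let $\tilde q^{\,t}_{ij}(a)$ be the fraction of these times for which $X_{s+1}=j$. If there are no such times, and in particular for $t=-1$, put $\tilde q^{\,t}_{ij}(a)=q^0_{ij}(a)$, where $q^0\in\mathbb Q_\delta$ is an initial guess. Thus $\tilde q^{\,t-1}$ is $\mathcal F_t$-measurable.

The policy $\tilde\pi$ depends on exploration rates $\varepsilon_t(i)\in(0,1)$ and step sizes $\gamma_t(i)\ge0$.

**Algorithm $(*)$:**

1. Start at $t=0$ with $\tilde v_0=0$ and a rule $\tilde\pi_0(\cdot|i)$ giving positive probability to every action.
2. Draw $\Delta_t$ from $\tilde\pi_t(\cdot|X_t)$ and observe $X_{t+1}$. With $\tilde\gamma_t(i)=\gamma_t(i)I_{\{X_t=i\}}$, put, for $i\in S$,
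$$\tilde v_{t+1}(i)=(1-\tilde\gamma_t(i))\tilde v_t(i)+\tilde\gamma_t(i)\Big(r(i,\Delta_t)+\tilde v_t(X_{t+1})-\delta\sum_{\ell\in S}\tilde v_t(\ell)\Big).\tag{8}$$
3. For each $i$, select a maximizer $\tilde a_{t+1}(i)$ of $r(i,a)+\sum_j\tilde q^{\,t}_{ij}(a)\tilde v_{t+1}(j)$. The rule $\tilde\pi_{t+1}(\cdot|i)$ gives probability $1-\varepsilon_t(i)$ to this action and $\varepsilon_t(i)/(K-1)$ to each of the others.
4. Increase $t$ by one and repeat from Step 2.

If the number of actions depends on the state, read $K(i)$ for $K$ throughout. A state with only one action uses it with probability one.

**Condition $(*)$.** For every $i\in S$,

(i) $\varepsilon_t(i)\to0$ and $\sum_t\varepsilon_t(i)=\infty$;

(ii) $\sum_t\gamma_t(i)=\infty$ and $\sum_t\gamma_t(i)^2<\infty$.

These sequences may be deterministic. More generally, $\varepsilon_t(i)$ and $\gamma_{t+1}(i)$ may be $\mathcal G_t$-measurable, with $\gamma_0(i)$ constant and Condition $(*)$ holding a.s.

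**Lemma 4.** *Under Condition $(*)$, the following hold a.s. for all $i,j\in S$ and $a\in A$:*

*(i) $\sum_t\tilde\gamma_t(i)=\infty$ and $N_t(i|a)\to\infty$;*

*(ii) $\tilde q^{\,t}_{ij}(a)\to q_{ij}(a)$.*

*Proof.* Take $\mathcal H_t=\mathcal G_t$.

(i) Given $\mathcal G_t$, the variables $\min\{1,\tilde\gamma_{t+1}(i)\}$ and $I_{\{X_{t+1}=i,\,\Delta_{t+1}=a\}}$ have conditional means at least

$$\delta\min\{1,\gamma_{t+1}(i)\}\quad\text{and}\quad\delta\min\Big\{1-\varepsilon_t(i),\frac{\varepsilon_t(i)}{K-1}\Big\},$$

respectively. (For a single action, the second bound is $\delta$.) Both bounds have divergent sums, so Lemma 2(ii) applies.

(ii) Being the error of a running mean, $x_t=\tilde q^{\,t-1}_{ij}(a)-q_{ij}(a)$ satisfies (6) with one coordinate and

$$\alpha_t=\frac{I_{\{X_t=i,\,\Delta_t=a\}}}{\max\{1,N_t(i|a)\}},\qquad Y_t=I_{\{X_{t+1}=j\}}-q_{X_tj}(\Delta_t).$$

By (i), the nonzero $\alpha_t$ are $1,\frac12,\frac13,\dots$. Also $|Y_t|\le1$ and $E[Y_t\mid\mathcal G_t]=0$. So Lemma 3 applies. □

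**Theorem 1** ([7, Theorem 1]). *Let $\delta>0$ and $q\in\mathbb Q_\delta$, and assume Condition $(*)$. Then, under $\tilde\pi$ and from any initial state, $\tilde v_t\to h(q)$ a.s.*

*Proof.* Put $x_t=\tilde v_t-h$. Since $\tilde\gamma_t(i)=0$ unless $X_t=i$, equation (8) is (6) with $\alpha_t=\tilde\gamma_t$, $Y_t=D_t(\tilde v_t)$ and $\mathcal H_t=\mathcal F_t$. Hypothesis (i) of Lemma 3 follows from Condition $(*)$ and Lemma 4(i). Hypothesis (ii) follows from (4).

For (iii), put $\eta_t=\max_{i,a}\sum_j|\tilde q^{\,t-1}_{ij}(a)-q_{ij}(a)|$, which tends to $0$ a.s. by Lemma 4(ii). Let $t\ge1$. Apart from the term $\delta\sum_\ell\tilde v_t(\ell)$, which does not depend on $a$, the quantity maximized by $\tilde a_t(i)$ is within $\eta_t\|\tilde v_t\|$ of $U_a\tilde v_t(i)$. So the nonnegative loss $U\tilde v_t(i)-U_a\tilde v_t(i)$ is at most $2\eta_t\|\tilde v_t\|$ for $a=\tilde a_t(i)$. The other actions have total probability at most $\varepsilon_{t-1}(i)$, and each loses at most $2(\|r\|+\|\tilde v_t\|)$. By (3),

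$$\begin{aligned}\big|E[D_t(\tilde v_t)\mid\mathcal F_t]\big|&\le\|U\tilde v_t-Uh\|+2\big(\eta_t+\|\varepsilon_{t-1}\|\big)\big(\|r\|+\|\tilde v_t\|\big)\\&\le\beta\|x_t\|+o(1+\|x_t\|).\end{aligned}\tag{9}$$

Lemma 3 now gives $x_t\to0$ a.s. □

The main theorem follows from the same estimate.

**Theorem 2** ([7, Theorem 2]). *For every $\delta>0$, under Condition $(*)$, the policy $\tilde\pi$ is adaptively optimal for $\mathbb Q_\delta$.*

*Proof.* Fix $q\in\mathbb Q_\delta$ and an initial state $i$. By Theorem 1 and (9), $E[D_t(\tilde v_t)\mid\mathcal F_t]\to0$ a.s. By (4), also $E[D_t(h)\mid\mathcal F_t]\to0$ a.s. Lemma 1 gives $\psi(i,q|\tilde\pi)=g\ge\psi(i,q|\pi)$ for every policy $\pi$. □

Optimality also holds along almost every path.

**Corollary.** *Under the hypotheses of Theorem 1, almost surely*

$$\tilde g_t:=\frac1t\sum_{s<t}r(X_s,\Delta_s)\to g\qquad\text{and}\qquad\tilde\pi_t\Big(\arg\max_aU_ah(i)\ \Big|\ i\Big)\to1\quad(i\in S).$$

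*Proof.* Apply Lemma 3 with $\mathcal H_t=\mathcal F_t$, $x_0=0$, $\alpha_t=1/(t+1)$ and $Y_t=D_t(h)$. It gives $t^{-1}\sum_{s<t}D_s(h)\to0$, and (5) yields the first limit. The quantity maximized in Step 3 converges to $U_ah(i)+g$. Since $A$ is finite, $\tilde a_t(i)$ eventually maximizes $U_ah(i)$, which gives the second limit. □

**Remark.** In general, $M_t$ cannot be replaced by a deterministic bound. Take $S=\{1,2\}$, $\gamma_t(i)=1/(t+1)$ and $r(i,a)=r_i$, with $r_1=1$ and $r_2=0$. On a transition from $i$ to $i$, only $\tilde v_t(i)$ moves, and the sum $u_t=\tilde v_t(1)+\tilde v_t(2)$ changes by $(r_i-\delta u_t)/(t+1)$. A long enough stay at $i$ therefore brings $u_t$ arbitrarily close to $r_i/\delta$ and makes the update on leaving $i$ arbitrarily small. Alternating long stays raise $\tilde v_t(1)$ by nearly $1/\delta$ per cycle. Every finite sequence of states has positive probability, so $\sup_t\|\tilde v_t\|$ exceeds any given constant with positive probability.

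## 4 A numerical example

The simulation in [7] concerns Howard's "Toymaker's problem" [6], whose data are given in Table 1.

| $i$ | $a$ | $q_{i1}(a)$ | $q_{i2}(a)$ | $r(i,a)$ |
|---|---|---|---|---|
| 1 | 1 | 0.5 | 0.5 | 6 |
| 1 | 2 | 0.8 | 0.2 | 4 |
| 2 | 1 | 0.4 | 0.6 | −3 |
| 2 | 2 | 0.7 | 0.3 | −5 |

**Table 1.** Transition probabilities and rewards.

For $0<\delta\le0.2$, substitution in (2) shows that $h=(\delta^{-1}+5,\ \delta^{-1}-5)$ and $g=2$, and that action 2 is the unique maximizer in both states.

The simulation uses the history-dependent sequences

$$\varepsilon_t(i)=\big(n_t(i)+3\big)^{-1},\qquad\gamma_t(i)=\big(n_t(i)/1000+10\big)^{-1},$$

where $n_t(i)$ counts the visits to $i$ up to time $t$. Since $\gamma_t(i)$ is used only when $X_t=i$, we may replace $n_t(i)$ by $n_{t-1}(i)+1$ in its definition. Both sequences then have the measurability required in Section 3.

Lemma 3, with $\alpha_t=1/(t+1)$ and $Y_t=I_{\{X_{t+1}=i\}}-q_{X_ti}(\Delta_t)$, gives $\liminf n_t(i)/t\ge\delta$ a.s. Also $n_t(i)\le t+1$. So both sequences are of exact order $1/t$, and Condition $(*)$ holds a.s. By Theorem 1 and the Corollary, almost surely

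$$\tilde v_t\to(\delta^{-1}+5,\ \delta^{-1}-5),\qquad\tilde\pi_t(2|i)\to1\ \ (i=1,2),\qquad\tilde g_t\to2.$$

The last two limits are those observed numerically in [7].
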